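# A Rank-One Proof of the Null Space Theorem for Nonconvex Low-Tubal-Rank Tensor Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wang *et al.* (2022) characterized by a null space property the linear measurements from which every tensor of bounded tubal rank is recovered by globally minimizing a concave penalty of its singular values. The hard step in such a result is the concave Mirsky inequality, in its form summed over all singular values. We give a short, self-contained proof of this inequality and of the characterization, for every nondecreasing concave penalty that vanishes at zero. The triangle inequality reduces the problem to a perturbation of rank one, which is settled by eigenvalue interlacing and one trace. The characterization needs a correction: uniqueness is equivalent to the strict null space inequality, while the printed nonstrict one is equivalent to optimality with ties allowed. Under the robust null space property, the same argument gives the error bound for noisy data with the original constants.

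**Index Terms**—Concave Mirsky inequality, interlacing, low-rank tensor recovery, nonconvex optimization, null space property (NSP).

## I. INTRODUCTION

Color images, videos, and other multiway data are often close to tensors of low tubal rank, the rank attached to the tensor singular value decomposition (t-SVD) [2], [3]. To reconstruct such a tensor $\mathcal X$ from linear measurements $\Phi(\mathcal X)$, Wang *et al.* [1] study the model

$$\min_{\mathcal Z}\ \Psi(\mathcal Z),\quad \text{s.t. } \Phi(\mathcal Z)=\Phi(\mathcal X). \tag{1}$$

Here $\Psi$ sums a nondecreasing concave function $\psi$, with $\psi(0)=0$, over the singular values in the Fourier domain. Their main recovery result [1, Th. 6] describes when (1) succeeds for all $\mathcal X$ of tubal rank at most $r$. The condition is that, in each nonzero tensor annihilated by $\Phi$, the first $r$ singular tubes carry less penalty than the remaining ones.

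Necessity is easy. For sufficiency, one must control the singular values of a sum whose two terms have unrelated singular vectors. The tool for this is the concave Mirsky inequality

$$\sum_i\big|\psi(\sigma_i(A))-\psi(\sigma_i(B))\big|\le\sum_i\psi(\sigma_i(A-B)). \tag{2}$$

Citing (2) would leave the whole difficulty in the citation, so we prove it. Its left side obeys the triangle inequality, and its right side is additive over the rank-one terms in the SVD of $A-B$. It therefore suffices to treat one such term, of norm $s$. In that case the singular values move across nonoverlapping intervals of total length at most $s$, and over such intervals $\psi$ gains at most $\psi(s)$.

### A. Related Works

*1) Recovery Conditions:* For the NSP in sparse recovery, see [4]. Oymak *et al.* [5] derived matrix recovery conditions from Mirsky's inequality, which is (2) with $\psi(x)=x$. They noted that (2) for $\psi(x)=x^p$ would give a sharp condition for Schatten-$p$ minimization. That deduction is carried out in [6], and concave penalties are considered in [7]. Our passage from (2) to recovery is this standard argument, applied to each Fourier slice.

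*2) Singular Value Inequalities:* Inequality (2) is known. It is a case of a conjecture of Miao [8, Conj. 6]. An earlier argument of Zhang and Qiu [9] has a gap, identified by Yue and So [6], who gave a variational proof for real matrices. Audenaert [10] proved a stronger version, for partial sums, from the Thompson–Freede inequalities [11]. Foucart [7] later published a proof aimed at simplicity, and Lai *et al.* [12] treated the Schatten-$p$ case.

*3) Techniques:* Three devices below are borrowed. Adding a perturbation one rank-one term at a time, with each step controlled by interlacing and a trace, is a method from the theory of Krein's spectral shift function. See Combes *et al.* [13] and especially Hundertmark and Simon [14]. Comparing two Hermitian matrices with a common upper bound is a familiar route to trace-norm eigenvalue estimates, as in the proof of Fannes' inequality in [15]. The Hermitian dilation is classical and was already used by Mirsky [16].

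### B. Our Contributions

First, we combine these devices into a proof of (2) whose only inputs from matrix theory are the SVD and the max–min formula for eigenvalues. We are not aware of an earlier proof of (2) along these lines.

Second, we deduce the exact recovery theorem for all tensor sizes, ranks, linear measurements, and penalties allowed in [1], using no lemma of [1]. The continuity and growth assumptions made there on $\psi$ are not needed. The robust recovery theorem follows from the same estimate.

Third, we settle the case of equality in the NSP, where the printed statement of [1, Th. 6] fails. We also give a counterexample to the comparison of the convex and nonconvex conditions in [1, Th. 7].

The convergence analysis of the algorithm in [1] is a separate matter and is not treated here.

### C. Organization

Section II fixes the notation and lists three textbook facts. Section III presents the perturbation inequality, Section IV the recovery guarantees, and Section V concludes. Complete proofs follow in the appendixes, with the new argument in Appendix B.

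## II. NOTATIONS AND PRELIMINARIES

### A. Notations

Tensors belong to $\mathbb R^{n_1\times n_2\times n_3}$, and $\mathcal O$ is the zero tensor. We put $m=\min\{n_1,n_2\}$ and $N=n_1+n_2$. The operator $\Phi$ is linear, takes values in a Euclidean space with norm $\|\cdot\|_F$, and has null space $\mathcal N(\Phi)$.

The singular values $\sigma_i(A)$ of a matrix and the eigenvalues $\lambda_i(M)$ of a Hermitian matrix are listed in nonincreasing order. For $A\in\mathbb C^{n_1\times n_2}$ with conjugate transpose $A^*$, the Hermitian dilation is

$$\widehat A=\begin{bmatrix}0&A\\A^*&0\end{bmatrix}\in\mathbb C^{N\times N}.$$

Throughout, a *penalty* is a nondecreasing concave function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$.

### B. T-SVD Algebraic Framework

Let $\bar{\mathcal X}^{(1)},\dots,\bar{\mathcal X}^{(n_3)}$ be the frontal slices of the discrete Fourier transform of $\mathcal X$ along its third mode. A family of slices comes from a real tensor exactly when slices $j$ and $n_3+2-j$ (modulo $n_3$) are complex conjugates. A t-SVD [2], [3] amounts to a choice of SVDs

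$$\bar{\mathcal X}^{(j)}=\sum_{i=1}^m\sigma_{ij}(\mathcal X)\,u_{ij}v_{ij}^*,\qquad \sigma_{ij}(\mathcal X):=\sigma_i(\bar{\mathcal X}^{(j)}), \tag{3}$$

taken conjugate for paired slices and real for a slice paired with itself.

*Definition 1 (Tubal Rank and Surrogate [1]):* For a penalty $\psi$, set

$$\operatorname{rank}_t(\mathcal X)=\max_j\operatorname{rank}\bar{\mathcal X}^{(j)},\qquad \Psi(\mathcal X)=\frac1{n_3}\sum_{i=1}^m\sum_{j=1}^{n_3}\psi(\sigma_{ij}(\mathcal X)).$$

For $\psi(x)=x$, the surrogate is the tensor nuclear norm $\|\mathcal X\|_*$.

*Definition 2 (Head and Tail [1]):* Fix an integer $0\le r\le m$ and let $\Gamma=\{1,\dots,r\}$. The tensors $\mathcal X_\Gamma$ and $\mathcal X_{\Gamma^c}$ are obtained by keeping in (3) the terms with $i\le r$ and with $i>r$, respectively.

Truncation preserves conjugate symmetry, so both tensors are real. Moreover, $\mathcal X=\mathcal X_\Gamma+\mathcal X_{\Gamma^c}$ and $\operatorname{rank}_t(\mathcal X_\Gamma)\le r$. The numbers $\Psi(\mathcal X_\Gamma)$ and $\Psi(\mathcal X_{\Gamma^c})$ are the parts $i\le r$ and $i>r$ of the sum defining $\Psi(\mathcal X)$, so they do not depend on the chosen t-SVD.

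### C. Elementary Facts

*Proposition 1 (Textbook Facts):*

1. For $A\in\mathbb C^{n_1\times n_2}$, the ordered eigenvalues of $\widehat A$ are $\sigma_1(A),\dots,\sigma_m(A)$, then $N-2m$ zeros, then $-\sigma_m(A),\dots,-\sigma_1(A)$.
2. If $M,P\in\mathbb C^{N\times N}$ are Hermitian and $M-P=zz^*$ for a vector $z$, then $\lambda_i(P)\le\lambda_i(M)$ for $i\le N$, and $\lambda_{i+1}(M)\le\lambda_i(P)$ for $i<N$.
3. If $\psi$ is a penalty, $0\le t\le\ell$, and $d\ge0$, then $\psi(\ell+d)-\psi(\ell)\le\psi(t+d)-\psi(t)$.

## III. CONCAVE PERTURBATION INEQUALITY

For a penalty $\psi$ and $A,B\in\mathbb C^{n_1\times n_2}$, write

$$D(A,B)=\sum_{i=1}^m\big|\psi(\sigma_i(A))-\psi(\sigma_i(B))\big|.$$

Being an $\ell_1$ distance between two vectors, $D$ satisfies the triangle inequality.

### A. From Rank One to Arbitrary Rank

*Lemma 1 (Rank-One Step):* If $A-B=s\,uv^*$ with $s\ge0$ and unit vectors $u,v$, then $D(A,B)\le\psi(s)$.

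One application of Lemma 1 for each term in the SVD of $A-B$ gives (2).

*Theorem 1 (Concave Mirsky Inequality):* For every penalty $\psi$ and all $A,B\in\mathbb C^{n_1\times n_2}$,

$$D(A,B)\le\sum_{i=1}^m\psi(\sigma_i(A-B)).$$

### B. Differences With Earlier Proofs

Table I compares the ingredients of three proofs.

TABLE I. INGREDIENTS OF PROOFS OF (2)

| Proof | Matrix tools | Handling of $\psi$ | Other steps |
|---|---|---|---|
| Yue–So [6] | First-order expansion of possibly repeated singular values; minimization over the orthogonal group | Approximation by penalties of finite slope | Commutation at a minimizer; the diagonal case; a limit for repeated eigenvalues |
| Audenaert [10] | Thompson–Freede inequalities | Integral representation by the functions $\min\{x,t\}$ | Pairing and four-way partition of index sets |
| This article | Rank-one interlacing; one trace | Decreasing increments | Triangle inequality |

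The present proof has no case distinction, approximation, or limit. It assumes neither the Lidskii–Wielandt inequalities nor Mirsky's inequality, which the analysis in [5] quotes even for the convex problem. It does not give Audenaert's refinement to partial sums, which the recovery theorem does not need.

The proofs in [7] and [12] and the supplementary appendixes of [1] were not available to us, so we make no line-by-line comparison with them.

## IV. THEORY GUARANTEES

Both guarantees rest on the following consequence of Theorem 1.

*Lemma 2:* For every penalty $\psi$ and all tensors $\mathcal X,\mathcal H$,

$$\Psi(\mathcal X+\mathcal H)-\Psi(\mathcal X)\ge\Psi(\mathcal H_{\Gamma^c})-\Psi(\mathcal H_\Gamma)-2\Psi(\mathcal X_{\Gamma^c}). \tag{4}$$

The main result is [1, Th. 6], with the case of equality corrected.

*Theorem 2 (Exact Recovery):* Let $\psi$ be a penalty, $\Phi$ a linear operator, and $0\le r\le m$.

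1. Every $\mathcal X$ with $\operatorname{rank}_t(\mathcal X)\le r$ is a global minimizer of (1) if and only if
$$\Psi(\mathcal H_\Gamma)\le\Psi(\mathcal H_{\Gamma^c})\quad\text{for all }\mathcal H\in\mathcal N(\Phi)\setminus\{\mathcal O\}. \tag{5}$$
2. Every $\mathcal X$ with $\operatorname{rank}_t(\mathcal X)\le r$ is the unique global minimizer of (1) if and only if
$$\Psi(\mathcal H_\Gamma)<\Psi(\mathcal H_{\Gamma^c})\quad\text{for all }\mathcal H\in\mathcal N(\Phi)\setminus\{\mathcal O\}. \tag{6}$$

The choice $\psi(x)=x$ gives the corresponding form of [1, Cor. 1].

*Corollary 1:* Tensor nuclear norm minimization uniquely recovers every tensor of tubal rank at most $r$ if and only if $\|\mathcal H_\Gamma\|_*<\|\mathcal H_{\Gamma^c}\|_*$ for all $\mathcal H\in\mathcal N(\Phi)\setminus\{\mathcal O\}$.

*Remark 1:* The statement printed in [1] pairs uniqueness with (5). Its "only if" part follows from Theorem 2, but its "if" part fails for every penalty. Take $n_1=n_2=2$, $n_3=r=1$, and $\Phi(Z)=(Z_{11}-Z_{22},Z_{12},Z_{21})$. The null space consists of the multiples of the identity, so (5) holds with equality. Yet $\operatorname{diag}(1,0)$ and $\operatorname{diag}(0,-1)$ have rank one, the same measurements, and the same value of $\Psi$. Strictness in (6) is therefore unavoidable.

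For noisy data $\mathcal T$ with $\|\Phi(\mathcal X)-\mathcal T\|_F\le\varepsilon$, the model is

$$\min_{\mathcal Z}\ \Psi(\mathcal Z),\quad\text{s.t. }\|\Phi(\mathcal Z)-\mathcal T\|_F\le\varepsilon. \tag{7}$$

*Definition 3 (Robust NSP [1]):* The operator $\Phi$ has the robust NSP of order $r$ with constants $0<a<1$ and $b>0$ if every tensor $\mathcal H$ satisfies

$$\Psi(\mathcal H_\Gamma)\le a\Psi(\mathcal H_{\Gamma^c})+b\|\Phi(\mathcal H)\|_F. \tag{8}$$

*Theorem 3 (Robust Recovery):* Let $\psi$ be a penalty and let $\Phi$ satisfy Definition 3. If $\|\Phi(\mathcal X)-\mathcal T\|_F\le\varepsilon$ and $\mathcal X^\dagger$ is a global minimizer of (7), then

$$\Psi(\mathcal X-\mathcal X^\dagger)\le\frac{2+2a}{1-a}\,\Psi(\mathcal X_{\Gamma^c})+\frac{4b}{1-a}\,\varepsilon.$$

This is [1, Th. 8] with the same constants. The tail printed there as $\mathcal H_{\Gamma^c}$ is read as $\mathcal X_{\Gamma^c}$, as [1, Cor. 2] requires. It vanishes when $\operatorname{rank}_t(\mathcal X)\le r$.

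*Remark 2:* We do not reprove [1, Th. 7], which asserts that the nuclear norm NSP inequality implies the nonconvex one, because it is false in general. Let $n_1=n_2=n_3=3$, $r=1$, and $\psi(x)=\sqrt x$. Let $\mathcal H$ be the real tensor with Fourier slices $3I$, $\operatorname{diag}(1,0,0)$, $\operatorname{diag}(1,0,0)$. Then

$$3\|\mathcal H_\Gamma\|_*=5<6=3\|\mathcal H_{\Gamma^c}\|_*,\qquad 3\Psi(\mathcal H_\Gamma)=\sqrt3+2>2\sqrt3=3\Psi(\mathcal H_{\Gamma^c}).$$

If $\mathcal H$ spans $\mathcal N(\Phi)$, the convex model recovers every tensor of tubal rank at most one, and this nonconvex model does not.

## V. CONCLUSION

For nondecreasing concave penalties vanishing at zero, the null space characterization of low-tubal-rank recovery comes down to one fact about matrices. A rank-one perturbation of norm $s$ moves the singular values across nonoverlapping intervals of total length at most $s$. Concavity and the triangle inequality turn this fact into (2), and summing over the Fourier slices gives the exact and robust guarantees.

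## APPENDIX A. PROOF OF PROPOSITION 1

1) Let $A=\sum_{i\le m}\sigma_iu_iv_i^*$ be an SVD. The $2m$ vectors $\begin{bmatrix}u_i\\ \pm v_i\end{bmatrix}$ are orthogonal eigenvectors of $\widehat A$ with eigenvalues $\pm\sigma_i$, and $\widehat A$ vanishes on their orthogonal complement.

2) The Courant–Fischer formula states that $\lambda_i(P)=\max_{\dim V=i}\ \min_{w\in V,\,\|w\|=1}w^*Pw$. The first claim follows from $w^*Pw\le w^*Mw$. The second follows because the two forms agree on $z^\perp$, and every subspace of dimension $i+1$ contains an $i$-dimensional subspace of $z^\perp$.

3) Choose $\theta\in[0,1]$ with $\ell=\theta t+(1-\theta)(\ell+d)$. Then $t+d=(1-\theta)t+\theta(\ell+d)$. Adding the two concavity inequalities gives $\psi(\ell)+\psi(t+d)\ge\psi(t)+\psi(\ell+d)$. ∎

## APPENDIX B. PROOFS OF LEMMA 1 AND THEOREM 1

*Proof of Lemma 1:* Since $A-B=s\,uv^*$, we have

$$M:=\frac12\begin{bmatrix}s\,uu^*&A+B\\(A+B)^*&s\,vv^*\end{bmatrix}=\widehat A+\frac s2\begin{bmatrix}u\\-v\end{bmatrix}\begin{bmatrix}u\\-v\end{bmatrix}^*=\widehat B+\frac s2\begin{bmatrix}u\\v\end{bmatrix}\begin{bmatrix}u\\v\end{bmatrix}^*.$$

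Let $\mu_i,\alpha_i,\beta_i$ be the ordered eigenvalues of $M,\widehat A,\widehat B$. For $i\le m$, Proposition 1(1) gives $\alpha_i=\sigma_i(A)$ and $\beta_i=\sigma_i(B)$. Write the interval between these two numbers as $[\ell_i,\ell_i+d_i]$. Put $t_i=d_{i+1}+\dots+d_m$ for $0\le i\le m$, so that $t_m=0$.

*The intervals do not overlap.* By Proposition 1(2), the $i$th interval lies in $[\mu_{i+1},\mu_i]$. Hence $\ell_i\ge\ell_{i+1}+d_{i+1}$ for $i<m$. As $\ell_m\ge0$, it follows that $\ell_i\ge t_i$ for $1\le i\le m$.

*Their total length $t_0$ is at most $s$.* We have $\alpha_i,\beta_i\le\mu_i$ for all $i\le N$, and both dilations have trace zero. By the symmetry of their spectra,

$$2t_0=\sum_{i=1}^N|\alpha_i-\beta_i|\le\sum_{i=1}^N\big[(\mu_i-\alpha_i)+(\mu_i-\beta_i)\big]=2\operatorname{tr}M=2s.$$

Now slide the $i$th interval to the left until it starts at $t_i$. It then ends at $t_{i-1}$, so Proposition 1(3) and the monotonicity of $\psi$ give

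$$D(A,B)=\sum_{i=1}^m\big[\psi(\ell_i+d_i)-\psi(\ell_i)\big]\le\sum_{i=1}^m\big[\psi(t_{i-1})-\psi(t_i)\big]=\psi(t_0)\le\psi(s).\qquad∎$$

*Proof of Theorem 1:* Take an SVD $A-B=\sum_{i=1}^ms_iu_iv_i^*$ and put $B_k=B+\sum_{i\le k}s_iu_iv_i^*$, so that $B_0=B$ and $B_m=A$. By the triangle inequality and Lemma 1,

$$D(A,B)\le\sum_{k=1}^mD(B_k,B_{k-1})\le\sum_{k=1}^m\psi(s_k).\qquad∎$$

## APPENDIX C. PROOFS OF THE RECOVERY GUARANTEES

*Proof of Lemma 2:* Apply Theorem 1 with $A=\bar{\mathcal X}^{(j)}$ and $B=-\bar{\mathcal H}^{(j)}$, and average over $j$. Using $|p-q|\ge p-q$ for $i\le r$ and $|p-q|\ge q-p$ for $i>r$, we get

$$\begin{aligned}\Psi(\mathcal X+\mathcal H)&\ge\frac1{n_3}\sum_{i,j}\big|\psi(\sigma_{ij}(\mathcal X))-\psi(\sigma_{ij}(\mathcal H))\big|\\&\ge\Psi(\mathcal X_\Gamma)-\Psi(\mathcal H_\Gamma)+\Psi(\mathcal H_{\Gamma^c})-\Psi(\mathcal X_{\Gamma^c}).\end{aligned}$$

Subtracting $\Psi(\mathcal X)=\Psi(\mathcal X_\Gamma)+\Psi(\mathcal X_{\Gamma^c})$ gives (4). ∎

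*Proof of Theorem 2:* Let $\operatorname{rank}_t(\mathcal X)\le r$, so that $\Psi(\mathcal X_{\Gamma^c})=0$. Every other feasible point of (1) has the form $\mathcal X+\mathcal H$ with $\mathcal H\in\mathcal N(\Phi)\setminus\{\mathcal O\}$. By (4),

$$\Psi(\mathcal X+\mathcal H)-\Psi(\mathcal X)\ge\Psi(\mathcal H_{\Gamma^c})-\Psi(\mathcal H_\Gamma).$$

The right side is nonnegative under (5) and positive under (6). This proves sufficiency in both parts.

Conversely, let $\mathcal H\in\mathcal N(\Phi)\setminus\{\mathcal O\}$ and take $\mathcal X=\mathcal H_\Gamma$, which has tubal rank at most $r$. Then $\mathcal X-\mathcal H=-\mathcal H_{\Gamma^c}$ is a feasible point different from $\mathcal X$, with objective value $\Psi(\mathcal H_{\Gamma^c})$. If $\mathcal X$ is a minimizer, the inequality in (5) follows. If it is the only minimizer, the inequality in (6) follows. ∎

*Proof of Theorem 3:* Put $\mathcal H=\mathcal X^\dagger-\mathcal X$, $p=\Psi(\mathcal H_\Gamma)$, and $q=\Psi(\mathcal H_{\Gamma^c})$. Since $\mathcal X$ is feasible for (7), we have $\Psi(\mathcal X^\dagger)\le\Psi(\mathcal X)$ and $\|\Phi(\mathcal H)\|_F\le2\varepsilon$. Thus (4) gives $q-p\le2\Psi(\mathcal X_{\Gamma^c})$, and (8) gives $p-aq\le2b\varepsilon$. Therefore

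$$(1-a)(p+q)=(1+a)(q-p)+2(p-aq)\le(2+2a)\Psi(\mathcal X_{\Gamma^c})+4b\varepsilon.$$

As $p+q=\Psi(\mathcal X-\mathcal X^\dagger)$, dividing by $1-a$ completes the proof. ∎
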